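# Minimax Uniform Error of Tuned Linear Smoothers in a Multilevel Model with Finite-Variance Random Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multilevel smoothing spline of Hwang, Lee, Cho and Zhang is a linear smoother of $J$ first-stage estimates. For a trend with square-integrable second derivative and random effects with finite variance, their bound on its uniform error is $J^{-3/10}$, well short of the Gaussian rate $(\log J/J)^{3/8}$. This paper asks how much of the gap can be removed by tuning. We assume equally spaced partitions and small, independent, centered first-stage errors. For every $N$, the best procedure that selects one of $N$ linear smoothers from the data has worst-case root mean squared uniform error of order
$$J^{-3/10}(\log 2N)^{-1/2}+(\log J/J)^{3/8}.$$
For a single linear smoother we find the exact asymptotic minimax constant. It is attained by a kernel that has constant absolute value on its support and changes sign infinitely often. The lower bound also shows that the moment order $2+d/s$, known to suffice for optimal uniform rates over Hölder classes under random design, cannot be reduced for any linear smoother.

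KEY WORDS: Fuller's problem, heavy tails, linear smoother, minimax risk, smoothing spline, sup-norm, tuning parameter selection.

## 1 Introduction

Data collected from many sources are often reduced to one estimate per partition, and these estimates are then smoothed to recover a trend. When the peaks and troughs of the fitted curve are to be interpreted, its largest error matters more than its average error. The largest error is sensitive to the tails of the partition-level random effects, about which little is usually known.

Hwang et al. (n.d.) study such a procedure. They show that their EM algorithm leads to a weighted smoothing spline, and they use its linearity to tune it by generalized cross-validation (GCV). Assuming only a finite variance for the random effects, they give the optimal $L_2$ rate $J^{-2/5}$ and, as their Corollary 1, the uniform rate $J^{-3/10}$. The latter comes from a Sobolev embedding and looks like a loose bound, since the optimal rate for Gaussian errors is $(\log J/J)^{3/8}$. It is natural to ask whether a better analysis, a better linear smoother or a better tuning rule would improve it.

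We answer the three questions together by determining the order of the minimax risk for selection among $N$ arbitrary linear smoothers. The exponent $3/10$ turns out to be exact for any polynomial number of candidates. The Gaussian rate is reached if and only if $\log N$ is at least of order $J^{3/20}(\log J)^{-3/4}$. The main tool is an exponential bound on the probability that a linear smoother is accurate, which requires no condition on its weights.

Earlier results on optimal uniform rates for linear methods assume more than two moments. See Einmahl and Mason (2005) for kernels, Eggermont and LaRiccia (2006) for smoothing splines with data-driven penalties, and Belloni et al. (2015) for series. The weakest condition we know is that of Chen and Christensen (2015). For Hölder smoothness $s$ in dimension $d$, they attain the rate of Stone (1982) with $2+d/s$ moments, and they leave open whether two moments suffice. We show that their exponent is sharp for all linear smoothers, even with tuning. Nonlinear estimators escape this restriction through the median-of-means device of Nemirovsky and Yudin (1983); see Li and Neykov (2026) for recent minimax theory under heavy tails. The familiar suboptimality of linear methods over spatially inhomogeneous classes (Donoho and Johnstone, 1998) is a different effect, which occurs already with Gaussian noise.

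Exact sup-norm constants for Gaussian noise are due to Korostelev (1993) and Donoho (1994) for Hölder classes and to Tsybakov (1998) for Sobolev classes. We follow Donoho in reducing the question to optimal recovery. Here the reduction leads to the control problem of Fuller (1963), whose chattering solution is classical (Zelikin and Borisov, 1994). Zhao (1997) met a problem of this type in pointwise Gaussian estimation, where the optimal kernel is the smooth trajectory. In our setting it is the discontinuous control. To our knowledge, neither the rate in $N$ nor the exact constant under a variance bound has been obtained before.

Section 2 describes the model and the estimators. Section 3 states the results, Section 4 compares some kernels, and Section 5 concludes. The proofs are in the Appendix.

## 2 Model and Methodology

### 2.1 Multilevel Model

Divide $[0,1]$ into $J$ equal partitions with centers $z_j=(j-1/2)/J$. The parameter of partition $j$ is $\beta_j=\mu(z_j)+\xi_j$, and its first-stage estimate is
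$$Y_j=\mu(z_j)+\varepsilon_j,\qquad \varepsilon_j=\xi_j+e_j. \tag{1}$$
Here $\xi_j$ is the random effect and $e_j$ is the estimation error, with variance $V_j$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $L_2$, $L_1$ and uniform norms, and $\|\cdot\|_T$ for the $L_2$ norm on an interval $T$.

### 2.2 Estimation

A *linear smoother* has the form $SY=\sum_jY_jl_j$, where the $l_j$ are bounded functions that do not depend on $Y$. For a function $\phi$, put $S\phi=\sum_j\phi(z_j)l_j$. The multilevel spline $\hat\mu_{\lambda,\tau}$ is an example. With working random-effect variance $\tau$, it minimizes
$$\sum_{j=1}^J\frac{\tau}{\tau+V_j}\{Y_j-f(z_j)\}^2+\lambda\|f''\|^2. \tag{2}$$

A *tuned linear smoother with $N$ candidates* is $S_{\hat\nu}Y$, where $S_1,\ldots,S_N$ are linear smoothers and $\hat\nu$ is any measurable function of the data. One index $\hat\nu$ is used for the whole curve.

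**A family of candidates.** Fix positive integers $H$ and $r$, and divide $[0,1]$ into equal intervals $I_1,\ldots,I_H$. A candidate is specified by

- positive integers $n_1,\ldots,n_H$ with $\sum_in_i\le2H$, and
- a choice of $rH$ of the $2rH$ residue classes modulo $2rH$.

It cuts $I_i$ into $\lceil n_i^{1/3}J^{1/5}/H\rceil$ equal bins. In each bin it fits a least squares line to the observations whose indices lie in the chosen classes. There are at most $4^{(r+1)H}$ candidates. The classes serve to avoid outliers. The integers $n_i$ adapt the bins to local roughness, an idea found in Birman and Solomjak (1967) and Lepski et al. (1997).

**A selection rule.** Let $g$ be the smallest odd integer with $2^g\ge J$. Cut $[0,1]$ into $\lceil(J/g)^{1/4}\rceil$ equal bins. In each bin, fit one line to each residue class modulo $g$, and let $\tilde\mu$ be the pointwise median of these lines. Select the candidate closest to $\tilde\mu$ in uniform norm.

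**A single smoother.** A *kernel* is a bounded measurable function $K$ supported in $[-1,1]$, with $\int K=1$ and $\int uK(u)\,du=0$. Kernels that agree almost everywhere are identified. The function $x_K(u)=\int(u-v)_+K(v)\,dv-u_+$ vanishes outside $[-1,1]$, and Taylor's formula gives
$$\int Kf-f(0)=\int x_Kf''. \tag{3}$$
Define $\Gamma(K)=5\{\|x_K\|^4\|K\|_\infty^6/108\}^{1/5}$, which is unchanged by rescaling $K$. For $L,\sigma>0$,
$$\min_{h>0}\left\{L^2\|x_K\|^2h^3+\frac{\sigma^2\|K\|_\infty^2}{Jh^2}\right\}=\Gamma(K)L^{4/5}\left(\frac{\sigma^2}{J}\right)^{3/5}. \tag{4}$$
Let $h\asymp J^{-1/5}$ be the minimizer, and let $\hat b$ be the least squares slope of all the data. For $h\le z\le1-h$, set
$$S_KY(z)=\sum_jk_j(z)\{Y_j-\hat b(z_j-z)\},\qquad k_j(z)=\int_{(j-1)/J}^{j/J}\frac1hK\Big(\frac{u-z}{h}\Big)du .$$
On each of the two remaining strips, $S_K$ fits least squares lines on $\lceil\log J\rceil$ equal bins.

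## 3 Theoretical properties

Fix $L,\sigma>0$. We use two assumptions.

(A1) The $e_j$ are independent of each other and of the $\xi_j$. They have mean zero, their laws do not depend on $\mu$ or on the law of $\xi_j$, and $\max_jV_j\to0$.

This covers the working model $e_j\sim N(0,V_j)$ of Hwang et al. and the case where the $\beta_j$ are observed.

(A2) The $\xi_j$ are i.i.d. from a law $G$ with mean zero and variance at most $\sigma^2$. The function $\mu'$ is absolutely continuous, and $\|\mu''\|\le L$.

Define
$$R_J(N)=\inf_{S_1,\ldots,S_N,\hat\nu}\ \sup_{\mu,G}\ E\|S_{\hat\nu}Y-\mu\|_\infty^2,$$
where the supremum is over the pairs satisfying (A2).

**Theorem 1.** *Under (A1)–(A2), for all sufficiently large $J$ and all $N\ge1$,*
$$R_J(N)\asymp\frac{J^{-3/5}}{\log 2N}+\Big(\frac{\log J}{J}\Big)^{3/4},$$
*with constants depending only on $L$ and $\sigma$. The second term is the order of the minimax risk over all estimators.*

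The exponent in the first term has a simple interpretation. A variance bound permits one random effect of size $J^{1/2}$. This moves a smoother of bandwidth $h$ by $J^{1/2}/(Jh)$, while the bias can be $h^{3/2}$. The two balance at $J^{-3/10}$. Theorem 1 shows that tuning reduces this error by only the square root of the number of bits used to name the candidate.

The least favorable pair in Theorem 1 changes with $J$, whereas the published upper bounds concern a fixed function and a fixed error law. The next result has that form too.

**Theorem 2.** *For each $J$, let $N_J$ linear smoothers $S_{J,\nu}$ be given.*

*(a) Assume (A1). Let $\log N_J=o(J^{1/5})$ and $0<\epsilon_J\to0$. There is a pair $(\mu,G)$ satisfying (A2), not depending on $J$, such that*
$$\limsup_{J\to\infty}P\Big\{\min_\nu\max_j|S_{J,\nu}Y(z_j)-\mu(z_j)|>\frac{\epsilon_JJ^{-3/10}}{(\log2N_J)^{1/2}}\Big\}\ge\frac34 .$$

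*(b) Suppose instead that $e_j=0$ and that the $z_j$ are i.i.d. on $[0,1]^d$ with a bounded density, independently of the $\xi_j$. The weights may depend measurably on the design. Let $\log2N_J=J^{o(1)}$, $s>0$ and $2\le q<2+d/s$. There are $\delta>0$, a function $\mu$ of Hölder smoothness $s$, and a symmetric law $G$ with finite $q$th moment such that*
$$\limsup_{J\to\infty}P\big\{\min_\nu\|S_{J,\nu}Y-\mu\|_\infty>J^{-s/(2s+d)+\delta}\big\}\ge3/4 .$$

Part (b) shows that the moment order in Theorem 2.1 of Chen and Christensen (2015) cannot be lowered, whatever the basis and however the number of terms is selected from $1,\ldots,J$. Part (a) extends to the continuous tuning parameters of the multilevel spline.

**Corollary 1.** *Assume (A1) and fix $A>0$. There is a pair $(\mu,G)$ satisfying (A2) with the following property. For every data-driven $(\hat\lambda,\hat\tau)\in[J^{-A},J^A]^2$ and every $\gamma>3/10$, the error $\|\hat\mu_{\hat\lambda,\hat\tau}-\mu\|_\infty$ is not $O_p(J^{-\gamma})$.*

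For $N=1$ the constant can be found. Define $\rho=0.2421\ldots$ by $\rho+1/\rho=(3+\sqrt{33})/2$, and put
$$\delta_n=\frac{2\rho^n}{1+\rho^n},\qquad \Pi(s)=s^4-4\delta_1s^3+6\delta_2s^2-4\delta_3s+\delta_4 .$$
Let $s_0=0.7965\ldots$ minimize $\Pi$ on $[\rho,1]$, and let $\kappa=1/\{2(s_0-\delta_1)\}=1.2294\ldots$. Let $\chi(s)=(-1)^i$ for $\rho^{i+1}<s\le\rho^i$, $i=0,1,\ldots$, and $\chi(s)=0$ for $s\le0$. Set
$$K^*(u)=\kappa\,\chi(s_0-|u|).$$

**Theorem 3.** *Assume (A1)–(A2).*

*(a) For every kernel $K$,*
$$\sup_{\mu,G}E\|S_KY-\mu\|_\infty^2=\{\Gamma(K)+o(1)\}L^{4/5}(\sigma^2/J)^{3/5}.$$

*(b) Up to rescaling, $K^*$ is the only kernel that minimizes $\Gamma$, and*
$$\Gamma(K^*)=5\cdot108^{-1/5}\{\kappa^4|\Pi(s_0)|/60\}^{2/5}\approx0.1551 .$$

*(c) For every $J$, $R_J(1)\ge\Gamma(K^*)L^{4/5}(\sigma^2/J)^{3/5}$. Hence $S_{K^*}$ is asymptotically minimax among all linear smoothers.*

The risk in (4) resembles the usual sum of squared bias and variance, with $\|K\|_\infty^2/(Jh^2)$ in place of $\|K\|^2/(Jh)$. Only the largest weight is penalized, so the optimal kernel uses that weight everywhere on its support and reduces the bias through its signs.

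## 4 Examples

The kernel $K^*$ equals $\kappa$ for $|u|<0.5544$, then $-\kappa$ up to $0.7379$, then $\kappa$ up to $0.7824$, and so on. The sign changes accumulate at $\pm s_0$. Table 1 compares it with two standard kernels. With $s=1-|u|$, the function $x_K$ is $s^2/4$ for the uniform kernel and $s^3/4-s^4/16$ for the Epanechnikov kernel.

| Kernel | $\Vert x_K\Vert^2\Vert K\Vert_\infty^3$ | $\Gamma(K)$ | $\Gamma(K^*)/\Gamma(K)$ |
|---|---|---|---|
| $K^*$ | 0.001761 | 0.155 | 1 |
| Uniform | 1/320 | 0.195 | 0.80 |
| Epanechnikov | 33/7168 | 0.228 | 0.68 |

Table 1: Asymptotic risk constants from Theorem 3.

The usual ranking of the two standard kernels is reversed.

## 5 Summary and Discussion

Under a variance bound alone, the uniform exponent $3/10$ is a consequence of linearity. Selection among polynomially many linear smoothers, by GCV or any other rule, improves the worst-case error by at most a factor of order $(\log J)^{1/2}$. A pointwise median of about $\log J$ linear fits attains the exponent $3/8$.

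Two limitations should be noted. First, the $V_j$ are nonrandom here. If each is replaced by a function of its own $Y_j$, as with plug-in Fisher information, then (2) is nonlinear in every observation and Corollary 1 does not apply. Second, the exact constant is obtained only for $N=1$ and squared loss. Its value for $N\ge2$ remains open.

## Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line. Except in Lemma 1 and Theorem 3(b)–(c), $J$ is taken sufficiently large. In particular, $E\varepsilon_j^2\le2\sigma^2$.

### A.1 A small-ball inequality

**Lemma 1.** *Let $z_1,\ldots,z_J$ be any design. Let $\phi_1,\ldots,\phi_D$ be functions with disjoint supports, each nonzero at no more than $b$ design points, with $|\phi_k|\le1=\phi_k(x_k)$ for some points $x_k$. Fix $t>0$ and $0<p\le1$. Take independent variables $B_k\sim\mathrm{Bern}(p)$, $U_k,U'_j\sim\mathrm{Unif}[-1,1]$, and $T_j\in[0,8tb]$ with*
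$$P(T_j\ge u)=\min(1,8pt/u),\qquad0<u\le8tb .$$
*Put $\mu=4t\sum_kB_kU_k\phi_k$ and $\xi_j=T_jU'_j$. Then, for every linear smoother $S$ and every function $v$,*
$$P\Big\{\max_k|(S\mu+S\xi-\mu+v)(x_k)|\le t\Big\}\le e^{-pD/4}. \tag{A.1}$$
*Moreover, $E|\xi_j|^q\le2p(8t)^qb^{q-1}$ for $q\ge2$.*

*Proof.* The moment bound follows from $ET_j^q\le\int_0^{8tb}qu^{q-1}(8pt/u)\,du$.

The function in (A.1) equals
$$v+\sum_kU_k\cdot4tB_k(S\phi_k-\phi_k)+\sum_jU'_j\cdot T_jl_j .$$
Using only the $B_k$ and $T_j$, we choose functions $u_1,\ldots,u_n$ among the coefficients of the uniform variables, and points $y_1,\ldots,y_n$ among the $x_k$. We maintain the property that $M=(u_m(y_i))_{i,m\le n}$ satisfies $|\det M|\ge(2t)^n$.

Start with $n=0$ and visit $k=1,\ldots,D$ in turn. At step $k$, define the linear functional
$$\psi(u)=u(x_k)-\big(u_1(x_k),\ldots,u_n(x_k)\big)M^{-1}\big(u(y_1),\ldots,u(y_n)\big)^\top .$$
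By the Schur complement formula, appending a function $u$ and the point $x_k$ multiplies the determinant by $\psi(u)$. The functional $\psi$ is determined by the earlier steps. Since $\phi_k$ vanishes at $y_1,\ldots,y_n$, we have $\psi(\phi_k)=1$. There are two cases.

*Case 1: $|\psi(S\phi_k-\phi_k)|\ge1/2$.* If $B_k=1$, append $4t(S\phi_k-\phi_k)$. This has conditional probability $p$.

*Case 2: otherwise.* Then $|\psi(S\phi_k)|>1/2$. Put $w_j=|\psi(l_j)|$ for the at most $b$ indices with $\phi_k(z_j)\ne0$. Their sum exceeds $1/2$, so those with $w_j\ge1/(4b)$ have sum at least $1/4$. For each of these,
$$P(T_jw_j\ge2t)=\min(1,4pw_j).$$
These $T_j$ have not been examined earlier. With conditional probability at least $1-e^{-p}\ge p/2$, some index therefore satisfies $T_jw_j\ge2t$. Append $T_jl_j$ for the first such index.

In both cases $n$ increases with conditional probability at least $p/2$, and the determinant bound is preserved. The final value of $n$ thus satisfies $E2^{-n}\le(1-p/4)^D$.

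Now condition on everything except the $n$ uniform variables attached to $u_1,\ldots,u_n$. They form a uniform vector $U$ on $[-1,1]^n$. The event in (A.1) forces $MU$ into a fixed cube of side $2t$, whose preimage has volume at most one. Its conditional probability is at most $2^{-n}$, and (A.1) follows. □

### A.2 Proof of Theorem 1: lower bound

Fix a smooth function $\varphi$ supported in $(-1/2,1/2)$, with $|\varphi|\le1=\varphi(0)$. Given $D\le J/3$, let $b$ be the largest odd integer not exceeding $J/D$, so that $b\ge J/(3D)$. Take $D$ consecutive blocks of $b$ design points, with middle points $x_k$, and put $\phi_k(z)=\varphi\{J(z-x_k)/b\}$. These functions satisfy the conditions of Lemma 1, and $\|\phi_k''\|^2\le CD^3$.

Let $\Lambda=4\log(8N)$ and $D=\lceil J^{1/5}\rceil$, and suppose that $\Lambda\le D$. Apply Lemma 1 with
$$p=\Lambda/D,\qquad t=c_0J^{-3/10}\Lambda^{-1/2}.$$
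Then
$$E\xi_j^2\le128\Lambda t^2J/D^2\le128c_0^2,\qquad E\|\mu''\|^2\le Ct^2D^3\Lambda\le Cc_0^2 .$$
For small $c_0$, the law of $\xi_j$ satisfies (A2), and Markov's inequality gives $P(\|\mu''\|>L)\le1/8$. Condition on $e$ and take $v=S_\nu e$ in (A.1). Each candidate has error at most $t$ at all the $x_k$ with probability at most $1/(8N)$. Hence
$$P\Big\{\|\mu''\|\le L,\ \min_\nu\max_j|S_\nu Y(z_j)-\mu(z_j)|>t\Big\}\ge3/4. \tag{A.2}$$
This gives $R_J(N)\ge3t^2/4$. If $\Lambda>D$, the first term in Theorem 1 is $O(J^{-4/5})$ and is dominated by the second.

The second term follows from the standard Gaussian argument. Take $G=N(0,\sigma^2)$, $D=\lceil(J/\log J)^{1/4}\rceil$, $\mu_0=0$ and $\mu_k=c_1D^{-3/2}\phi_k$. For small $c_1$ these functions satisfy (A2). They are $c_1D^{-3/2}$ apart in uniform norm. The Kullback–Leibler divergence of the $k$th data law from the zeroth is at most $c_1^2JD^{-4}/(2\sigma^2)\le(\log D)/10$, since adding $e$ cannot increase it. By Fano's method (Tsybakov, 2009, Theorem 2.5), every estimator has maximal risk at least $cD^{-3}\asymp(\log J/J)^{3/4}$. □

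### A.3 Proof of Theorem 1: upper bound

**Lemma 2.** *Let $T$ be a bin of length $h$, and let $g\ge1$ be an integer. Fit a line to $m\ge\max\{2,Jh/(4g)\}$ observations in $T$ whose indices are fixed and congruent modulo $g$. On the closure of $T$, the weights of the fit are at most $C/m$ in absolute value, and the bias is at most $Ch^{3/2}\|\mu''\|_T$. The expected squared uniform error on $T$ is at most*
$$C\{h^3\|\mu''\|_T^2+g/(Jh)\}.$$

*Proof.* The weights are $m^{-1}\{1+(z-\bar z)(z_j-\bar z)/s_z^2\}$, where $\bar z$ and $s_z^2$ are the mean and variance of the points used. These points are at least $g/J$ apart, so
$$s_z^2\ge(m^2-1)g^2/(12J^2)\ge h^2/256 .$$
The fit reproduces lines, and on $T$ the function $\mu$ is within $h^{3/2}\|\mu''\|_T$ of a tangent line. This bounds the bias. The noise term is linear in $z$, so its absolute value is largest at an endpoint, where its variance is at most $C/m$. □

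*Step 1: the selection rule.* In each bin used for $\tilde\mu$, the uniform errors of the $g$ lines are independent. By Lemma 2, their second moments are at most $\omega^2=C(g/J)^{3/4}$. If the median has error above $u$ somewhere in the bin, then so do at least $g/2$ of the lines. There are at most $J\le2^g$ bins, so for $u\ge4\omega$,
$$P(\|\tilde\mu-\mu\|_\infty>u)\le2^g\,2^g(\omega^2/u^2)^{g/2}=(4\omega/u)^g .$$
Thus $E\|\tilde\mu-\mu\|_\infty^2\le C(\log J/J)^{3/4}$. Together with Section A.2, this proves the last sentence of the theorem. The selected candidate satisfies
$$\|S_{\hat\nu}Y-\mu\|_\infty\le\min_\nu\|S_\nu Y-\mu\|_\infty+2\|\tilde\mu-\mu\|_\infty. \tag{A.3}$$

*Step 2: bias.* Consider the family of Section 2.2 with $r=\lceil16\sigma^2\rceil+1$ and
$$1\le H\le H^*=J^{3/20}(\log J)^{-3/4}.$$
Put $t=J^{-3/10}H^{-1/2}$. Given $\mu$, choose $n_i=\max\{1,\lceil H\|\mu''\|_{I_i}^2/L^2\rceil\}$, so that $\sum_in_i\le2H$.

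The bins in $I_i$ have length between $h_i/2$ and $h_i$, where $h_i=J^{-1/5}n_i^{-1/3}$. Since $Jh_i/H\to\infty$ uniformly, every choice of residue classes retains a fraction $1/2+o(1)$ of the observations in each bin. Lemma 2 applies with $g=1$. It bounds the bias by $Ch_i^{3/2}(n_i/H)^{1/2}=Ct$, for every choice of classes.

*Step 3: outliers.* Let $\gamma_i=1$ if $n_i\le(\log J)^6$, and $\gamma_i=\log J$ otherwise. Then $\gamma_i^2\le n_i^{1/3}$. Call an index $j$ with $z_j\in I_i$ an outlier if $|\varepsilon_j|>a_i$, where
$$a_i=\frac{tJh_i}{\gamma_i},\qquad a_i^2=\frac{J}{Hn_i^{2/3}\gamma_i^2}\ge\frac{J}{Hn_i}.$$
This event has probability at most $2\sigma^2Hn_i/J\le1/2$. Each $I_i$ holds at most $2J/H$ design points, so the expected number of outliers is at most $8\sigma^2H$. By Chernoff's bound, there are more than $rH$ outliers with probability at most
$$\exp\{8(e-1)\sigma^2H-rH\}\le e^{-H}.$$

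*Step 4: the remaining noise.* Condition on the set of outliers, and suppose that it has at most $rH$ elements. Fix $rH$ residue classes that contain no outlier. The retained errors are conditionally independent. Those in $I_i$ are bounded by $a_i$, have second moment at most $4\sigma^2$, and have mean at most $4\sigma^2/a_i$ in absolute value. Put
$$v_i=\frac1{Jh_it^2}=HJ^{-1/5}n_i^{1/3}\le\frac2{\log J},$$
where the inequality uses $n_i\le2H$ and $H\le H^*$. The means contribute at most $C/a_i=C\gamma_iv_it\le Ct$ to the fit.

Let $Z$ be the centered noise term at an endpoint of a bin in $I_i$, divided by $t$. Its summands are bounded by $C/\gamma_i$, and its variance is at most $Cv_i$.

- If $\gamma_i=\log J$, Bernstein's inequality gives $P(|Z|>u)\le2e^{-cu\log J}$ for $u\ge1$.
- If $\gamma_i=1$, then $v_i\le J^{-1/20}(\log J)^2$, and Bennett's inequality gives $P(|Z|>u)\le2(Cv_i)^{cu}$ for $u\ge1$.

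For a large constant $u$, both bounds are at most $J^{-2}$. There are at most $J$ endpoints. Hence the event $\mathcal E$ that every candidate has uniform error above $Ct$ satisfies
$$P(\mathcal E)\le e^{-H}+J^{-1}\le CH^{-2}.$$

*Step 5: the second moment.* Add two candidates that fit lines on $\lceil J^{1/5}\rceil$ equal bins, one to the even indices and one to the odd indices. Their squared uniform errors $X_1$ and $X_2$ are independent. Summing Lemma 2 over the bins gives $EX_1,EX_2\le\theta$, where $\theta=CJ^{-3/5}$. Therefore
$$E\{\min(X_1,X_2)1_{\mathcal E}\}\le\int_0^\infty\min\{P(\mathcal E),\theta^2/u^2\}\,du=2\theta P(\mathcal E)^{1/2}\le Ct^2 .$$
The enlarged family has at most $e^{C_1H}$ members, and it satisfies $E\min_\nu\|S_\nu Y-\mu\|_\infty^2\le CJ^{-3/5}/H$.

Take $H=\lfloor\min(C_1^{-1}\log N,H^*)\rfloor$. If this is zero, then $N$ is bounded and the even-index fit alone suffices. Otherwise apply (A.3), noting that $J^{-3/5}/H^*=(\log J/J)^{3/4}$. □

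### A.4 Proofs of Theorem 2 and Corollary 1

*Part (a).* Let $\mu_J$, $G_J$ and $t_J$ be the random function, the error law and the threshold in (A.2). Let $\mu_J^\circ$ equal $\mu_J$ if $\|\mu_J''\|\le L$, and zero otherwise. Choose $J_1<J_2<\cdots$ so that, at $J=J_i$, the threshold in the theorem is at most $2^{-i}t_{J_i}$. With all terms independent and $\xi_j^{(i)}\sim G_{J_i}$, set
$$\mu=\sum_{i\ge1}2^{-i}\mu^\circ_{J_i},\qquad\xi_j=\sum_{i\ge1}2^{-i}\xi_j^{(i)}.$$
The first series converges in the Sobolev norm, and the second converges in mean square. By the triangle inequality, every realization of $\mu$, together with the law $G$ of $\xi_j$, satisfies (A2).

At sample size $J_i$, condition on $e$ and on all terms other than the $i$th. After multiplication by $2^i$, they enter (A.1) only through $v$. The argument for (A.2) then shows that, with probability at least $3/4$, every candidate has error above $2^{-i}t_{J_i}$ at some design point.

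Let $\pi_i(\mu)$ be the probability of this event given $\mu$. The reverse Fatou lemma gives $E\limsup_i\pi_i(\mu)\ge3/4$. Some realization of $\mu$ therefore has $\limsup_i\pi_i(\mu)\ge3/4$.

*Part (b).* Put
$$\Lambda=4\log(8N_J),\qquad m=\big\lceil(\Lambda J^{q-1})^{1/\{q(s+d)\}}\big\rceil .$$
Divide $[0,1]^d$ into $D=m^d$ equal cubes, and place a rescaled smooth bump $\phi_k$ in each. Let $\bar f$ bound the design density, and put $b=2\bar fJ/D$. Both $D$ and $J/D$ grow at least as fast as a power of $J$. Hence $\Lambda\le D$, and by Chernoff's bound every cube holds at most $b$ design points with probability at least $7/8$.

Apply Lemma 1 conditionally on the design, with $p=\Lambda/D$ and $t=m^{-s}$. The laws of $\mu$ and $\xi_j$ do not depend on the design. The Hölder norm of $\mu$ is at most $Ctm^s=C$, and
$$E|\xi_j|^q\le C\Lambda J^{q-1}m^{-q(s+d)}\le C .$$
With probability at least $3/4$, every candidate has error above
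$$t=J^{-(1-1/q)s/(s+d)+o(1)}.$$
The inequality $(1-1/q)s/(s+d)<s/(2s+d)$ is equivalent to $q<2+d/s$. Choose $\delta$ smaller than the difference of these exponents. Then sum the constructions along a subsequence as in part (a), using the Hölder and $L_q$ norms. □

*Corollary 1.* The fitted values of (2) are $\boldsymbol SY$, where $\boldsymbol S=(W+Q)^{-1}W$. Here $Q$ is the positive semidefinite penalty matrix, and $W$ is diagonal with entries $w_j=\tau/\{\lambda(\tau+V_j)\}$. The matrix $W^{1/2}\boldsymbol SW^{-1/2}$ is symmetric with spectrum in $[0,1]$, and $\max_jw_j/\min_jw_j\le2J^A$. So $\boldsymbol S$ and $I-\boldsymbol S$ have operator norm at most $(2J^A)^{1/2}$.

For a second parameter value, with matrices $W_1$ and $\boldsymbol S_1$,
$$\boldsymbol S_1-\boldsymbol S=\boldsymbol S_1(I-W_1^{-1}W)(I-\boldsymbol S).$$
Each $\log w_j$ is 1-Lipschitz in $\log\lambda$ and in $\log\tau$. A grid of mesh $J^{-A-2}$ in these two variables therefore approximates every $\boldsymbol S$ to within $CJ^{-2}$ in operator norm. It has polynomially many points.

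Apply Theorem 2(a) to this grid with $\epsilon_J=1/\log J$. The resulting threshold has order $J^{-3/10}(\log J)^{-3/2}$. Since $\sum_jY_j^2=O_p(J)$, passing to the grid changes the fitted values by only $O_p(J^{-3/2})$, uniformly in $(\lambda,\tau)$. □

### A.5 Proof of Theorem 3

We first show that every linear smoother satisfies
$$\sup_{\mu,G}E\|SY-\mu\|_\infty^2\ge\Delta^2+\sigma^2\sum_j\|l_j\|_\infty^2,\qquad\Delta=\sup_{\|\mu''\|\le L}\|S\mu-\mu\|_\infty. \tag{A.4}$$
By Jensen's inequality we may set $e=0$. Let $\xi_j=\pm\sigma p^{-1/2}$ with probability $p/2$ each, and $\xi_j=0$ otherwise. The event that all $\xi_j$ vanish contributes $(1-p)^J\|S\mu-\mu\|_\infty^2$ to the risk. The event that only $\xi_j$ is nonzero contributes at least $(1-p)^{J-1}\sigma^2\|l_j\|_\infty^2$, because $\|v+u\|_\infty^2+\|v-u\|_\infty^2\ge2\|u\|_\infty^2$. Letting $p\to0$ gives (A.4).

*Part (a).* By Lemma 2, the expected squared uniform error on the boundary strips is
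$$O\{(h/\log J)^3+(\log J)^2/(Jh)\}=o(J^{-3/5}).$$

Now let $h\le z\le1-h$. Since $S_K$ reproduces lines, we may assume $\mu'(0)=0$, so that $|\mu'|\le L$ and $E\hat b^2\le C$. Also $|\sum_jk_j(z)(z_j-z)|\le C/J$. Up to a term whose uniform norm has second moment $O(J^{-2})$, the error is therefore
$$\eta(z)+\sum_jk_j(z)\varepsilon_j,\qquad\eta(z)=\int K(u)\mu(z+hu)\,du-\mu(z).$$
By (3), $|\eta(z)|\le h^{3/2}\|x_K\|\,\|\mu''\|_{[z-h,z+h]}$. The weight $k_j(z)$ vanishes unless $|z-z_j|\le2h$. It is bounded by $w=\|K\|_\infty/(Jh)$ and is $C/h$-Lipschitz in $z$.

Put $a=J^{9/20}$ and $\zeta_j=\varepsilon_j1\{|\varepsilon_j|>a\}$, so that $E|\zeta_j|\le2\sigma^2/a$. Bernstein's inequality on a grid of mesh $J^{-3}$ gives
$$E\sup_z\Big|\sum_jk_j(z)(\varepsilon_j-\zeta_j)\Big|^2\le C\Big\{\frac1{a^2}+\frac{\log J}{Jh}+\Big(\frac{a\log J}{Jh}\Big)^2\Big\}=o(J^{-3/5}).$$

Let $\eta_j$ be the supremum of $|\eta(z)|$ over those $z\in[h,1-h]$ within $2h$ of $z_j$. The local bound on $\eta$ gives $\sum_j\eta_j^2\le CJh^4$, and hence $\sum_j\eta_j\le CJh^2$. Expanding the square,
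$$\sup_z\Big|\eta(z)+\sum_jk_j(z)\zeta_j\Big|^2\le L^2\|x_K\|^2h^3+w^2\sum_j\zeta_j^2+2w\sum_j\eta_j|\zeta_j|+w^2\sum_{0<|z_i-z_j|\le4h}|\zeta_i\zeta_j| .$$
The last two terms have expectations $O(h/a)=O(J^{-13/20})$ and $O\{1/(ha^2)\}=O(J^{-7/10})$. The second has expectation at most $w^2J(\sigma^2+\max_jV_j)$. All these bounds are uniform under (A2), so (4) gives the upper bound.

For the lower bound, apply (A.4) to $S_K$. Taking $\mu''$ proportional to $x_K\{(\cdot-1/2)/h\}$ shows that $\Delta\ge L\|x_K\|h^{3/2}-C/J$. On $[h,1-h]$, the $j$th weight of $S_K$ is $k_j+O(J^{-2})$. By Lebesgue's differentiation theorem, $\sup_z|k_j(z)|=\{1+o(1)\}w$ uniformly over $z_j\in[3h,1-3h]$. The right side of (A.4) is thus at least $1+o(1)$ times (4).

*Part (b).* We verify Fuller's solution in the form needed here. For $s\le1$, let
$$F(s)=\frac16\int_0^s(s-v)^3\chi(v)\,dv .$$
Then $F''''=\chi$ almost everywhere, and $F(\rho s)=-\rho^4F(s)$. Summing a geometric series gives $2\int_{\{\chi=-1\}}v^{n-1}dv=\delta_n/n$. It follows that $24F=\Pi$ on $[\rho,1]$. With $y=\rho+1/\rho$,
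$$\frac{1+\rho}{1-\rho}\,\Pi(1)=4-\frac{6(y+2)}{y}+\frac{4(y+1)}{y-1}-\frac{y(y+2)}{y^2-2}=\frac{(y-2)^2(y^2-3y-6)}{y(y-1)(y^2-2)}=0 .$$
Self-similarity then gives $\Pi(\rho)=0$. Therefore
$$\Pi(s)=(s-1)(s-\rho)(s^2-\alpha_1s+\alpha_2),$$
where $\alpha_1=4\delta_1-1-\rho=0.3172\ldots$ and $\alpha_2=\delta_4/\rho=0.0282\ldots$. As $\alpha_1^2<4\alpha_2$, we have $\Pi<0$ on $(\rho,1)$. Hence $F'(s_0)=0$, and self-similarity gives $F\chi=-|F|$ everywhere.

The even function $K^*$ has integral $2\kappa F'''(s_0)=2\kappa(s_0-\delta_1)=1$, so it is a kernel. Write $x^*=x_{K^*}$ and $B=\|x^*\|^2$. Integrating twice gives $x^*(u)=\kappa F''(s_0-|u|)$. Define
$$f(u)=-\kappa F(s_0-|u|).$$
This function has compact support, and it is $C^2$ because $F'(s_0)=0$. It satisfies $f''=-x^*$ and $K^*f=\kappa|f|$. By (3),
$$f(0)=\kappa\|f\|_1+B. \tag{A.5}$$
Applying (3) to $f(\cdot/h)$ gives $f(0)\le h\kappa\|f\|_1+h^{-3/2}B$ for all $h>0$. Equality holds at $h=1$, so the derivative of the right side vanishes there. Thus
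$$\kappa\|f\|_1=\tfrac32B,\qquad f(0)=\tfrac52B. \tag{A.6}$$
In particular $B=\kappa|\Pi(s_0)|/60$, which gives the stated value of $\Gamma(K^*)$.

Given any kernel $K$, rescale it so that $\|K\|_\infty=\kappa$. Identity (3) remains valid, and it gives
$$f(0)\le\kappa\|f\|_1+\int x_Kx^* .$$
Comparison with (A.5) shows that $\int x_Kx^*\ge B$, so $\|x_K\|^2\ge B+\|x_K-x^*\|^2$. Hence $\Gamma(K)\ge\Gamma(K^*)$. Equality forces $x_K=x^*$, and then $K=K^*$.

*Part (c).* Let $S$ be a linear smoother with $\Delta<\infty$. Fix $h>0$ and $x\in[0,1]$. Apply $S$ to $f\{(\cdot-x)/h\}$ and evaluate at $x$. By homogeneity,
$$f(0)\le\frac{\Delta B^{1/2}}{Lh^{3/2}}+\sum_j\|l_j\|_\infty\Big|f\Big(\frac{z_j-x}h\Big)\Big| .$$
Integrating over $x\in[0,1]$ bounds the last sum by $h\|f\|_1\sum_j\|l_j\|_\infty$. The Cauchy–Schwarz inequality then yields
$$f(0)^2\le\Big(\Delta^2+\sigma^2\sum_j\|l_j\|_\infty^2\Big)\Big(\frac{B}{L^2h^3}+\frac{Jh^2\|f\|_1^2}{\sigma^2}\Big).$$
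Choose $h^5=2\sigma^2\kappa^2/(3L^2BJ)$, the minimizer in (4) for $K^*$. By (A.6), the last factor equals $5B/(2L^2h^3)$. The first factor is therefore at least $\frac52L^2Bh^3$, which is the minimum value in (4). Inequality (A.4) completes the proof. □

## References

Belloni, A., V. Chernozhukov, D. Chetverikov, and K. Kato (2015). Some new asymptotic theory for least squares series: Pointwise and uniform results. *Journal of Econometrics 186*, 345–366.

Birman, M. S. and M. Z. Solomjak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik 2*, 295–317.

Chen, X. and T. M. Christensen (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *Journal of Econometrics 188*, 447–465.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery. *Probability Theory and Related Fields 99*, 145–170.

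Donoho, D. L. and I. M. Johnstone (1998). Minimax estimation via wavelet shrinkage. *The Annals of Statistics 26*, 879–921.

Eggermont, P. P. B. and V. N. LaRiccia (2006). Uniform error bounds for smoothing splines. In *High Dimensional Probability*, pp. 220–237. Institute of Mathematical Statistics.

Einmahl, U. and D. M. Mason (2005). Uniform in bandwidth consistency of kernel-type function estimators. *The Annals of Statistics 33*, 1380–1403.

Fuller, A. T. (1963). Study of an optimum non-linear control system. *Journal of Electronics and Control 15*, 63–71.

Hwang, Y., E. R. Lee, D. Cho, and Q. Zhang (n.d.). A simple spline-based multilevel modeling approach for complex data. Manuscript.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory of Probability and Its Applications 38*, 737–743.

Lepski, O. V., E. Mammen, and V. G. Spokoiny (1997). Optimal spatial adaptation to inhomogeneous smoothness: An approach based on kernel estimates with variable bandwidth selectors. *The Annals of Statistics 25*, 929–947.

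Li, Y. and M. Neykov (2026). Minimaxity in robust nonparametric regression: From heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

Nemirovsky, A. S. and D. B. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics 10*, 1040–1053.

Tsybakov, A. B. (1998). Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *The Annals of Statistics 26*, 2420–2469.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zelikin, M. I. and V. F. Borisov (1994). *Theory of Chattering Control*. Birkhäuser.

Zhao, L. H. (1997). Minimax linear estimation in a white noise problem. *The Annals of Statistics 25*, 745–755.
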